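\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Gal}{Gal}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}

\title{Closed Forms for Minimum Trace Factor Analysis under Graphical Constraints: A Dichotomy and a Sharp Degree Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which graphical constraints allow constrained minimum trace factor analysis (CMTFA) to be solved in closed form, as it can be for a latent star. Let the covariance matrix of the observables come from an undirected Gaussian graphical model, possibly with latent nodes. Let $b$ be the largest number of nodes through which one block of the graph is attached to observables. If $b\le 3$, the solution is a piecewise rational function of the model parameters. If $b\ge 4$, there are rational parameters for which the minimum trace cannot be expressed by radicals and roots of equations of degree less than $2^{b-4}(b-1)(b-2)$. This bound is best possible for every $b\ge4$: it is exactly the largest algebraic degree that occurs for rational two-factor models with $b$ observables.
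\end{abstract}

\section{INTRODUCTION}

Factor analysis explains the covariance matrix $\Sigma$ of $n$ observables by splitting it into a diagonal noise part $D$ and a positive semidefinite common part $\Sigma-D$. Constrained Minimum Trace Factor Analysis (CMTFA) \cite{bentler} selects the splitting with $D\succeq0$ whose common part has least trace. It is a semidefinite program with a unique solution \cite{tenberge} and a simple optimality criterion \cite{della}.

Earlier work on exact solutions falls into three groups. The first asks when trace minimization returns a planted decomposition. For one factor the answer is the balance, or non-dominance, condition of Delorme and Poljak \cite{delorme}, and Saunderson et al.\ \cite{saunderson} treat several factors. The second measures an optimization problem by the algebraic degree of its solution, following Bajaj \cite{bajaj}. This degree is known for semidefinite programs with generic data \cite{nrs,bothmer}, and Kalra and Kocharovsky \cite{kalra} recently found the Galois group $S_{12}$ in a trace minimization for two-mode quantum states. The generic formulas do not apply to CMTFA under a graphical constraint, where neither the constraints nor the data are generic. The third group studies likelihood equations. The maximum likelihood degree of a fully observed Gaussian graphical model is one exactly when the graph is chordal \cite{uhler}, while that of a latent star with four leaves is $57$ \cite{drton}.

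The work closest to ours is that of Hasan, Wei and Moharrer \cite{hwm,hwm2}. They solve CMTFA for every latent star, including the stars that it fails to recover. In both cases the solution is an explicit quadratic expression in the edge weights and their absolute values. They propose to seek analytical solutions for more general latent trees.

We find how far such formulas can be extended, among all graphs and all choices of latent nodes. The answer depends on a single number $b$, read from the blocks of the graph. Our main result is a lower bound, exponential in $b$, that holds for every graph with $b\ge4$ and rules out a solution by radicals. We show that the bound is attained as soon as the star is given a second center. We also show that every remaining graph has a piecewise rational solution. The lower bound concerns exact solutions at suitably chosen parameters, and does not restrict numerical approximation.

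Section II sets up the problem. Section III proves the lower bound, Section IV shows that it is sharp, and Section V treats $b\le3$. The appendices contain a counting lemma and an explicit $4\times4$ example.

\section{Problem Formulation and Outline of the Results}

Let $G$ be a finite simple graph whose nodes are divided into a nonempty observed set $O$ and a latent set $H$. A \emph{model on $G$} is a positive definite matrix $K$, indexed by the nodes, with $K_{vw}=0$ whenever $v\ne w$ are non-adjacent. It is the precision matrix of a centered Gaussian vector $(X_v)$. The covariance matrix $\Sigma$ of the observables satisfies
\begin{equation}\label{schur}
\Sigma^{-1}=K_{OO}-K_{OH}K_{HH}^{-1}K_{HO}.
\end{equation}
The model is \emph{rational} if $K$ has rational entries. CMTFA is the problem
\[
\tau=\min\{\tr(\Sigma-D):\ D=\diag(d),\ 0\preceq D\preceq\Sigma\}.
\]

A prime denotes transposition, and $t_i'$ is the $i$th row of a matrix $T$. For positive weights $u_i$, semidefinite duality gives
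\begin{equation}\label{dual}
\max_{0\preceq D\preceq\Sigma}\ \sum_i u_i^2d_i=\min_{\|t_i\|\ge u_i}\tr(T'\Sigma T).
\end{equation}
In particular \cite{della}, a feasible $D^*$ solves CMTFA if and only if some $T$ satisfies
\begin{equation}\label{kkt}
(\Sigma-D^*)T=0,\quad \|t_i\|\ge1,\quad d_i^*(\|t_i\|-1)=0.
\end{equation}
For every feasible $D$ we then have
\begin{align}
\tr D^*-\tr D&\ge\tr T'(\Sigma-D)T\notag\\
&\ge\frac{\|(\Sigma-D)T\|_F^2}{\|\Sigma\|}\ge\frac{\|d-d^*\|^2}{\|\Sigma\|},\label{growth}
\end{align}
because $(\Sigma-D)T=(D^*-D)T$. This also shows that $D^*$ is unique.

A \emph{block} of $G$ is a maximal connected subgraph having no cut node of its own. It is an isolated node, a single edge, or $2$-connected.

\begin{defn}
A node of a block $B$ is a \emph{port} of $B$ if it is observed, or if it is joined to an observed node by a path that uses no edge of $B$. We write $b(G)$ for the largest number of ports of a block.
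\end{defn}

Stars and all other trees have $b\le2$. A cycle of $n$ observed nodes has $b=n$, and so does a cycle of $n$ latent nodes with an observed leaf at each. The \emph{$k$-factor graph} $F_{k,n}$ has $k$ mutually adjacent latent nodes, each adjacent to all $n$ observed nodes, and no other edges. Thus $F_{1,n}$ is the star, while $b(F_{k,n})=n$ for $k\ge2$.

For a rational model, $\tau$ is algebraic. Let $\Gal(\tau)$ be the Galois group of its minimal polynomial over $\Q$. A group \emph{involves} another if the latter is a quotient of one of its subgroups. Suppose that $\Gal(\tau)$ involves the symmetric group $S_N$, with $N\ge5$. Then $\tau$ has degree at least $N$. Moreover, $\tau$ lies in no field obtained from $\Q$ by successively adjoining radicals and roots of polynomials of degree less than $N$. Indeed, a simple group involved in the Galois group of the normal closure of such a field is cyclic or involved in $S_{N-1}$, and the alternating group $A_N$ is neither.

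Put
\begin{gather*}
N(n,m)=2^{n-m}\binom{n-1}{m-1},\\
N_b=N(b,3)=2^{b-4}(b-1)(b-2).
\end{gather*}
For $b=4,5,6,7$ the values of $N_b$ are $6,24,80,240$. Theorem~\ref{lower} shows that every graph with $b\ge4$ forces $S_{N_b}$ to appear. Theorem~\ref{two} shows that $N_b$ cannot be replaced by a larger number. Theorem~\ref{rat} gives rational formulas when $b\le3$.

\section{Unsolvable Case}

\begin{thm}\label{lower}
If $b=b(G)\ge4$, there is a rational model on $G$, with a nonzero entry on every edge, for which $\Gal(\tau)$ involves $S_{N_b}$.
\end{thm}

The proof uses four lemmas. We fix the off-diagonal part of $\Sigma^{-1}$, and then vary its diagonal and the scales of the observables. Every graphical constraint permits these variations.

\begin{defn}
Let $s\ge2$, $m=s(s+1)/2$ and $n>m$. A real symmetric $n\times n$ matrix $J$ with zero diagonal is \emph{$s$-regular} if, at some $x^0\in\R^n$, the matrix $M(x)=\diag(x)-J$ has the following properties. It is positive semidefinite of corank $s$. If the columns of $U$ are a basis of its kernel and $U_i'$ is the $i$th row of $U$, then any $m$ of the matrices $U_iU_i'$ are linearly independent.
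\end{defn}

Fix a nonsingular principal submatrix of $M(x^0)$ of order $n-s$. Near $x^0$, the matrix $M(x)$ has corank $s$ exactly when the corresponding $s\times s$ Schur complement vanishes. At such a point the derivative of the Schur complement is $\xi\mapsto\sum_i\xi_iU_iU_i'$, for a kernel basis $U=U(x)$ depending analytically on $x$. This derivative maps onto the symmetric matrices.

Consequently the corank $s$ locus is, near $x^0$, a manifold of dimension $c=n-m\ge1$. Its tangent space $L_x$ satisfies
\begin{equation}\label{normal}
L_x^\perp=\{(U_i'QU_i)_{i=1}^n:\ Q=Q'\}.
\end{equation}
At its real points near $x^0$ we have $M(x)\succeq0$, since the $n-s$ positive eigenvalues persist. By the implicit function theorem, $s$-regularity is also an open condition on $J$.

\begin{lem}\label{graph}
If $b=b(G)\ge4$, there are a subgraph $G_1$ with exactly $b$ observed nodes and a rational model on $G_1$ for which the off-diagonal part of $\Sigma^{-1}$ is $2$-regular.
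\end{lem}

\begin{proof}[\textbf{Proof of Lemma \ref{graph}}]
Let $\mathcal K(G)$ be the closure of the set of matrices \eqref{schur} arising from models on $G$. Deleting an edge cannot enlarge $\mathcal K$. Neither can contracting an edge $vh$ with $h$ latent, where the merged node takes the name and status of $v$. To see this, let $q(z)=z'Kz$ be a model on the contracted graph. Put $\lambda(z)=\sum_jK_{vj}z_j$, summed over the nodes $j\ne v$ that were not adjacent to $v$ before contraction. The form
\[
q(z)+2(z_h-z_v)\lambda(z)+t(z_h-z_v)^2
\]
is supported on the original graph. Minimizing it over $z_h$ gives $q-\lambda^2/t$. So it is positive definite for large $t$, and its matrix \eqref{schur} tends to that of $q$.

Let $B$ be a block with $b$ ports. For each latent port, choose a shortest path to an observed node that uses no edge of $B$. Distinct nodes of $B$ lie in distinct components once the edges of $B$ are removed. Hence these paths are disjoint and meet $B$ only at their initial nodes. Let $G_1$ be their union with $B$. Contracting the paths gives a $2$-connected graph with exactly $b$ observed nodes.

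By a lemma of Tutte \cite{tutte}, any edge of a $2$-connected graph with at least four nodes can be either deleted or contracted so that the graph stays $2$-connected. Apply this to edges at latent nodes until no latent node remains. We obtain a $2$-connected graph $G_0$ on $b$ observed nodes with $\mathcal K(G_0)\subseteq\mathcal K(G_1)$.

Lov\'asz, Saks and Schrijver \cite{lss} proved that the nodes of a $k$-connected graph of order $b$ can be assigned vectors in $\R^{b-k}$ so that any $b-k$ vectors are independent and non-adjacent nodes receive orthogonal vectors. Take $k=2$, and write the Gram matrix for $G_0$ as $\diag(x^0)-J_0$, where $J_0$ has zero diagonal. The Gram matrix has corank $2$, and a nonzero kernel vector has at most one zero entry. So the vectors $U_i\in\R^2$ are pairwise independent. By the Vandermonde determinant, any three of the $U_iU_i'$ are independent. Thus $J_0$ is $2$-regular.

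For large $t$ we have $tI+J_0\in\mathcal K(G_0)\subseteq\mathcal K(G_1)$. The lemma follows because regularity is open and rational models are dense.
\end{proof}

In the next three lemmas, $J$ is a fixed rational $s$-regular $n\times n$ matrix. Call a $c$-dimensional subspace $L\subseteq\C^n$ \emph{uniform} if any $c$ coordinates are linearly independent on $L$. Equivalently, any $m=n-c$ coordinates are independent on $L^\perp$, the annihilator for the standard bilinear form. By \eqref{normal}, $L_{x^0}$ is uniform.

The complex variety $\{x:\operatorname{corank}M(x)\ge s\}$ has a unique irreducible component through $x^0$. Let $V$ be the Zariski open set of smooth points of that component at which the tangent space $L_x$ is uniform. Define
\[
Z=\{(x,r)\in V\times(\C^*)^n:\ (r_i^2)_{i=1}^n\in L_x^\perp\},
\]
and define $\pi:Z\times\C^n\to\C^{2n}$ by
\begin{equation}\label{pi}
\pi(x,r,\kappa)=(u,\kappa),\qquad u_i=r_i(x_i+\kappa_i).
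\end{equation}
When all $u_i\ne0$, the fiber over $(u,\kappa)$ is identified with the set of critical points on $V$ of
\[
f(x)=\sum_i\frac{u_i^2}{x_i+\kappa_i}.
\]
The critical value is $\varphi=\sum_iu_ir_i$.

\begin{lem}\label{degree}
$Z$ is smooth and irreducible of dimension $n$. The map $\pi$ is dominant, of degree $N\ge N(n,m)$.
\end{lem}

\begin{proof}[\textbf{Proof of Lemma \ref{degree}}]
The pairs $(x,p)$ with $x\in V$ and $p\in L_x^\perp\cap(\C^*)^n$ form a Zariski open subset of a vector bundle over $V$. This set is smooth and connected of dimension $n$, and $Z$ is its unramified covering $r_i^2=p_i$. The coordinate hyperplanes of $L_x^\perp$ are distinct, by uniformity and $m\ge3$. A small loop around the $i$th one changes the sign of $r_i$ alone. Hence $Z$ is connected, and so irreducible.

For the degree, we magnify $V$ at $x^0$. Let $L=L_{x^0}$, and take a holomorphic chart $\chi(\xi)=x^0+\xi+O(\|\xi\|^2)$ of $V$, with $\xi\in L$. By Lemma~\ref{count}(b) in Appendix~A, there are $y$ and $w\in(\C^*)^n$ such that
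\[
f_0(\xi)=\sum_i\frac{w_i}{y_i+\xi_i}
\]
has exactly $N(n,m)$ critical points on $L$. Choose $u_i^2=w_i$ and $\kappa=-x^0+\epsilon y$. As $\epsilon\to0$, the function $\epsilon f(\chi(\epsilon\xi))$ converges to $f_0$ uniformly near each of these points.

By Rouch\'e's theorem in several variables, $f$ has at least $N(n,m)$ isolated critical points for small $\epsilon\neq0$. A holomorphic map between manifolds of equal dimension is open at an isolated point of a fiber. So all nearby fibers of $\pi$ have at least $N(n,m)$ points.
\end{proof}

Let $F=\C(u,\kappa)$, and let $E\supseteq F$ be the function field of $Z\times\C^n$. We follow the method of Harris \cite{harris}: the Galois group of $E/F$ is the monodromy group of $\pi$, and it equals $S_N$ if it is doubly transitive and contains a transposition.

\begin{lem}\label{mono}
We have $E=F(\varphi)$, and the Galois group of the normal closure of $E/F$ is $S_N$.
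\end{lem}

\begin{proof}[\textbf{Proof of Lemma \ref{mono}}]
\textbf{Step 1: generators.} By \eqref{pi}, $E=F(r_1,\dots,r_n)$. The partial derivatives in $u$ and $\kappa$ extend uniquely to $E$ and preserve every intermediate field. Since $\sum_ir_i^2\,dx_i=0$ on $Z$,
\[
d\varphi=\sum_i\left(2r_i\,du_i-r_i^2\,d\kappa_i\right).
\]
Hence $E=F(\varphi)$. Equality of mixed derivatives gives
\begin{equation}\label{mixed}
\frac{\partial r_i}{\partial u_j}=\frac{\partial r_j}{\partial u_i},\qquad
\frac{\partial r_i}{\partial\kappa_j}=-r_j\frac{\partial r_i}{\partial u_j}.
\end{equation}
Join $i$ and $j$ when $\partial r_i/\partial u_j\ne0$ in $E$. For joined indices, \eqref{mixed} gives $F(r_i)=F(r_j)$.

Suppose that the indices split into nonempty sets $I_1,I_2$ with no join between them. By \eqref{mixed} and $x_i=u_i/r_i-\kappa_i$, each vector $\partial x/\partial u_j$ or $\partial x/\partial\kappa_j$ is supported in the set containing $j$. At a general point these vectors span $L_x$. So $L_x$ is a direct sum of subspaces supported in $I_1$ and $I_2$, and we may assume that the first is nonzero.

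A nonzero vector of $L_x$ has at most $c-1$ zero entries, so $|I_2|\le c-1$. By uniformity, $L_x$ then projects onto $\C^{I_2}$. Because it splits, it contains a coordinate vector. That vector has $n-1\ge c$ zero entries, a contradiction. Therefore $E=F(r_i)$ for every $i$.

\textbf{Step 2: double transitivity.} Let $\Omega\subset\C^{2n}$ be the complement of a hypersurface, chosen so that $\pi$ is an unramified $N$-sheeted covering over $\Omega$ and each $r_i$ separates the points of every fiber. This is possible by Step 1. Two distinct points $(x,r,\kappa)$ and $(\tilde x,\tilde r,\kappa)$ of a fiber satisfy
\[
\kappa_i=\frac{\tilde r_i\tilde x_i-r_ix_i}{r_i-\tilde r_i}.
\]
This formula and \eqref{pi} identify the space of such ordered pairs with a nonempty Zariski open subset of $Z\times Z$. That set is connected, so the monodromy group is doubly transitive.

\textbf{Step 3: a transposition.} The fundamental group of $\Omega$ is generated by meridians of the components of the removed hypersurface. Since $N>1$, some component has a meridian that acts nontrivially. Its equation involves $u_i$ or $\kappa_i$ for some $i$. Fix general values of $(u_j,\kappa_j)$ for all $j\ne i$. The remaining plane meets the component transversally at a general point, so the monodromy over this plane is nontrivial.

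The equations $r_j(x_j+\kappa_j)=u_j$, $j\ne i$, define a curve in $Z$. Map it to $\C^2$ by $(\alpha,\beta)=(r_i,r_ix_i)$. Let $C$ be the reduced curve formed by the one-dimensional components of the closure of the image. Since $r_i$ separates the sheets, for general $(u_i,\kappa_i)$ the fiber of $\pi$ maps bijectively onto the intersection of $C$ with the line
\[
\beta+\kappa_i\alpha=u_i.
\]
If $C$ were a union of lines, the monodromy of these intersections would be trivial. So $C$ has a component of degree at least two. A general tangent line to this component has one simple tangency with the projective closure of $C$ and is otherwise transversal to it. A small loop around that line acts as a transposition.
\end{proof}

We use Hilbert's irreducibility theorem in the following form \cite[Ch.~3]{serre}. Let $\Bbbk$ be a number field, and let $P\in\Bbbk(\theta_1,\dots,\theta_l)[t]$ be irreducible. The points $\theta\in\Q^l$ at which $P$ stays irreducible over $\Bbbk$ with the same Galois group are dense in $\R^l$, even after any hypersurface is removed.

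\begin{lem}\label{real}
There are $u,\kappa\in\Q^n$, with $u>0$ and $\diag(\kappa)+J\succ0$, such that $\Gal(\tau)$ involves $S_{N(n,m)}$ and $D^*\succ0$ for
\begin{equation}\label{sigma}
\Sigma=\diag(u)\,(\diag(\kappa)+J)^{-1}\diag(u).
\end{equation}
\end{lem}

\begin{proof}[\textbf{Proof of Lemma \ref{real}}]
Take a real $x\in V$ near $x^0$, a real $Q\succ0$, and a real $\kappa$ with $\diag(\kappa)+J\succ0$. Put $r_i=(U_i'QU_i)^{1/2}>0$. Then $(x,r)\in Z$ by \eqref{normal}. Since $x_i\ge0$ and $\kappa_i>0$, the vector $u$ in \eqref{pi} is positive.

Define $\Sigma$ by \eqref{sigma} and put $d_i=u_ir_i>0$. Then
\[
D^{-1}-\Sigma^{-1}=\diag(u)^{-1}M(x)\diag(u)^{-1}\succeq0,
\]
so $D$ is feasible. The matrix $T=\diag(r)^{-1}UQ^{1/2}$ has rows of unit length, and
\[
(\Sigma-D)T=\Sigma(D^{-1}-\Sigma^{-1})DT=0.
\]
By \eqref{kkt}, $D=D^*$ and $\tau=\tr\Sigma-\varphi$.

The triples $(x,r,\kappa)$ just used form an open set of real points of $Z\times\C^n$, of real dimension $2n$. The Jacobian of $\pi$ cannot vanish on all of them. So their image contains an open set $\mathcal U\subseteq\R^{2n}$.

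As $J$ is rational, $V$ and $Z$ are defined over a number field $\Bbbk$. The minimal polynomial of $\varphi$ over $F$ therefore has coefficients in $\Bbbk(u,\kappa)$. By Lemma~\ref{mono}, its group over that field is $S_N$. Hilbert's theorem gives a rational point of $\mathcal U$ at which $\varphi$, and hence $\tau$, has group $S_N$ over $\Bbbk$. Thus $\Gal(\tau)$ involves $S_N$, and $N\ge N(n,m)$ by Lemma~\ref{degree}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{lower}}]
Take the model on $G_1$ from Lemma~\ref{graph}, and apply Lemma~\ref{real} with $n=b$ and $m=3$. By \eqref{schur}, changing the diagonal of $K_{OO}$ and rescaling the observables gives a rational model on $G_1$ with covariance \eqref{sigma}. Extend it to a model $K$ on $G$ by making all other nodes independent standard Gaussians. This leaves $\tau$ unchanged and keeps $D^*\succ0$.

It remains to make every edge entry nonzero. Let $A_G$ be the adjacency matrix, and let $\tau(\epsilon)$ be the minimum trace of the model $K+\epsilon A_G$. The function $\tau(\epsilon)$ is semialgebraic over $\Q$. It is continuous near $0$, since the value \eqref{dual} is concave in $\Sigma$. Hence an irreducible $P\in\Q[\epsilon,t]$ satisfies $P(\epsilon,\tau(\epsilon))=0$ on some interval $[0,\epsilon_0]$.

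Let $\Gamma$ be the Galois group of $P$ over $\Q(\epsilon)$, and choose a place of the splitting field above $\epsilon=0$. The nonzero polynomial $P(0,t)$ splits in the residue field. The Galois group of that field over $\Q$ is a quotient of the decomposition subgroup of $\Gamma$. So $\Gamma$ involves $\Gal(\tau(0))$, and hence $S_{N_b}$. By Hilbert's theorem, $\Gal(\tau(\epsilon))=\Gamma$ for arbitrarily small rational $\epsilon>0$. For small $\epsilon>0$ all edge entries are nonzero.
\end{proof}

Theorem~\ref{lower} concerns covariance matrices, whereas \cite{hwm} uses unit diagonals. That normalization is available when the observables are leaves attached to latent nodes, and in factor models.

\begin{cor}\label{corr}
Suppose that $b=b(G)\ge4$ and that the neighbors of each observed node are latent and mutually adjacent. Then some rational model on $G$ has $\Sigma_{ii}=1$ for all $i$ and $\Gal(\tau)$ involving $S_{N_b}$.
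\end{cor}

\begin{proof}
Start from the model $K$ above, for which $D^*\succ0$. For a small rational $\epsilon>0$, replace each observable $X_i$ by $\epsilon X_i$ plus independent Gaussian noise of variance $1-\epsilon^2\Sigma_{ii}$. Under the hypothesis this is again a rational model on $G$. Adding the new noise variances to $\epsilon^2D^*$ satisfies \eqref{kkt} with the same $T$. So the new minimum trace is $\epsilon^2\tau$.
\end{proof}

\section{Two-Factor Case}

\begin{thm}\label{two}
Let $n\ge4$. For every rational model on $F_{2,n}$, the entries of $D^*$ generate a field of degree at most $N_n$. For some rational model on $F_{2,n}$ whose $\Sigma$ has unit diagonal, $\tau$ has degree exactly $N_n$ and $\Gal(\tau)=S_{N_n}$.
\end{thm}

\begin{proof}[\textbf{Proof of Theorem \ref{two}}]
The second assertion follows from the first and Corollary~\ref{corr}. For the first, regress the observables on the two latent variables:
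\[
\Sigma=\diag(\psi)+A\Phi A'.
\]
Here $\psi>0$, the $n\times2$ matrix $A$ with rows $a_i'$, and $\Phi\succ0$ are rational. An observable with $a_i=0$ is independent of the rest and has $d_i^*=\psi_i$. We discard these observables.

Take $T$ as in \eqref{kkt}, and put $\delta_i=\psi_i-d_i^*$ and $R=\Phi A'T$. Let $I=\{i:d_i^*>0\}$. Then $\|t_i\|=1$ for $i\in I$, and $\delta_i=\psi_i$ for $i\notin I$. From \eqref{kkt},
\begin{equation}\label{twoeq}
\delta_it_i=-R'a_i,\qquad PR=\sum_{i\in I}a_it_i',
\end{equation}
where $P=\Phi^{-1}+\sum_{i\notin I}a_ia_i'/\psi_i$ is rational and positive definite.

\textbf{Case 1:} $R=0$. Then $\delta=0$, so $D^*$ is rational.

\textbf{Case 2:} $R=ve'$ with $v\ne0$ and $\|e\|=1$. Let $I_0=\{i\in I:a_i'v=0\}$, and let $W$ be the span of the $a_i$ with $i\in I_0$. On $I_0$ we have $\delta_i=0$. On $I\setminus I_0$ we have $t_i=\sigma_ie$ and $\delta_i=-\sigma_ia_i'v$, with $\sigma_i=\pm1$. By \eqref{twoeq},
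\[
v\in W^\perp,\qquad Pv-\sum_{i\in I\setminus I_0}\sigma_ia_i\in W.
\]
This rational linear system has a unique solution, because $P\succ0$. So $v$ and $D^*$ are rational.

\textbf{Case 3:} $R$ has rank two. Then every $\delta_i$ is nonzero, and $z^*=(1/\delta_i)_{i\in I}$ lies in the rational affine space
\begin{equation}\label{aff}
\mathcal A=\Big\{z\in\C^I:\ P+\sum_{i\in I}z_ia_ia_i'=0\Big\}.
\end{equation}
Since $P$ is nonsingular, the $a_i$ with $i\in I$ do not all lie on one line.

Suppose that they lie on exactly two lines. On one of them write $a_i=\lambda_ia$, with $\lambda_i$ and $a$ rational. Then $\delta_i=\pm\lambda_i\theta$, where $\theta=\|R'a\|$. The coefficient of $aa'$ in the sum in \eqref{aff} is $\theta^{-1}\sum\pm\lambda_i$. This coefficient is uniquely determined by $P$, and it is rational and nonzero. So $\theta$ is rational. The same holds for the other line, and $D^*$ is rational.

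Otherwise $\mathcal A$ has codimension three. For a real $z\in\mathcal A$ near $z^*$, put $\hat\delta_i=1/z_i$ on $I$ and $\hat\delta_i=\psi_i$ elsewhere. The matrix $\diag(\hat\delta)+A\Phi A'$ annihilates the two independent columns of $\diag(\hat\delta)^{-1}A$. At $z^*$ it is positive semidefinite, and its corank is exactly two because $\diag(\delta)$ is invertible. It therefore remains positive semidefinite near $z^*$. Hence $d=\psi-\hat\delta$ is feasible.

By \eqref{growth}, $z^*$ is a local minimum with positive definite Hessian of $\sum_{i\in I}1/z_i$ on the real points of $\mathcal A$. It is therefore algebraic, and all its Galois conjugates are nondegenerate critical points on $\mathcal A$. Since $0\notin\mathcal A$, Lemma~\ref{count}(a) bounds their number by $N(|I|,3)\le N_n$.
\end{proof}

For a fixed larger number of factors, the lower bound grows faster with $n$.

\begin{cor}
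Let $k\ge2$, $m=k(k+1)/2$ and $n>m$. For some rational model on $F_{k,n}$, the group $\Gal(\tau)$ involves $S_{N(n,m)}$.
\end{cor}

\begin{proof}
Choose a rational $n\times k$ matrix $A$ such that its first $k$ rows are independent and any $m$ of the $a_ia_i'$ are independent. Let $Y$ be diagonal, with $k$ entries $-\epsilon$ followed by $n-k$ entries $1$. For small rational $\epsilon>0$ we have $\Theta=-A'Y^{-1}A\succ0$.

The matrix $Y+A\Theta^{-1}A'$ has at least $n-k$ positive eigenvalues and annihilates $Y^{-1}A$. So the off-diagonal part $J$ of $-A\Theta^{-1}A'$ is $k$-regular. For large rational $t$, the model with $K_{OO}=tI$, $K_{OH}=A$ and $K_{HH}=\Theta$ has $J$ as the off-diagonal part of $\Sigma^{-1}$. Apply Lemma~\ref{real} as in the proof of Theorem~\ref{lower}.
\end{proof}

\section{Rational Case}

\begin{thm}\label{rat}
If $b(G)\le3$, there is a finite list of rational functions of the entries of $K$, with rational coefficients, such that for every model on $G$ each entry of $D^*$ is the value of one of them. In particular, every rational model has a rational solution.
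\end{thm}

As in \cite{hwm}, a list of nonnegative numbers is \emph{non-dominant} if no member exceeds the sum of the others. These are exactly the lists of side lengths of closed, possibly degenerate, polygons, and the polygons can be taken planar; see \cite{delorme}. We glue polygons along common sides, a device familiar from \cite{km}.

\begin{lem}\label{qp}
If $b(G)\le3$, the value \eqref{dual} equals the attained minimum of a quadratic form $\lambda'W\lambda$ over a polyhedron $\{\lambda:C\lambda\ge e(u)\}$ contained in the nonnegative orthant. Here $e$ is linear with integer coefficients. The matrices $W$ and $C$ do not depend on $u$, and their entries are values of rational functions of $K$ from a finite list depending only on $G$.
\end{lem}

\begin{proof}[\textbf{Proof of Lemma \ref{qp}}]
The problem separates over components, so let $G$ be connected. Root it at an observed node $\rho$. In each block $B$, the node $p(B)$ nearest to $\rho$ is a port. There are at most two other ports, which we call \emph{lower}. Ignore the blocks that have no lower port. Apart from $\rho$, every observed node and every remaining $p(B)$ is a lower port of exactly one block.

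For each lower port $a$ of $B$, regress $X_a$ on $X_{p(B)}$:
\[
X_a=\beta_aX_{p(B)}+\varepsilon_a.
\]
The node $p(B)$ separates the rest of $B$ from the rest of every block that is not below $B$. By the Markov property, $X_\rho$ and the residual vectors of the different blocks are independent. Put $\omega_{a\bar a}=\mathbb E\,\varepsilon_a\varepsilon_{\bar a}$. The $\beta$'s and $\omega$'s are rational functions of $K$.

Given $T$, put $t_v=0$ for latent $v$. Working toward the root, define
\begin{equation}\label{poly}
w_v=t_v+\sum_{B:\,p(B)=v}y_B,\qquad y_B=\sum_a\beta_aw_a,
\end{equation}
where $v$ is the root or a lower port, and $a$ runs over the lower ports of $B$. Then $\sum_iX_it_i=X_\rho w_\rho+\sum_B\sum_a\varepsilon_aw_a$. Therefore
\[
\tr(T'\Sigma T)=\Sigma_{\rho\rho}\|w_\rho\|^2+\sum_B\sum_{a,\bar a}\omega_{a\bar a}\,w_a'w_{\bar a}.
\]

Let $\lambda$ list the lengths of all the $t_v$, $w_v$ and $y_B$. Impose $\|t_i\|\ge u_i$ at observed nodes, $\|t_v\|=0$ at latent nodes, and non-dominance of the side lengths in each relation \eqref{poly}. These conditions are linear in $\lambda$.

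Only a block with two lower ports $a,\bar a$ contributes a cross term. If $\beta_a\beta_{\bar a}\ne0$, then
\[
2w_a'w_{\bar a}=\frac{\|y_B\|^2-\beta_a^2\|w_a\|^2-\beta_{\bar a}^2\|w_{\bar a}\|^2}{\beta_a\beta_{\bar a}}.
\]
If $\beta_a\beta_{\bar a}=0$, replace the cross term by its lower bound $-2|\omega_{a\bar a}|\,\|w_a\|\,\|w_{\bar a}\|$. This defines a quadratic form with $\lambda'W\lambda\le\tr(T'\Sigma T)$.

Conversely, any feasible $\lambda$ is realized by plane vectors. Choose $w_\rho$, and complete the polygons \eqref{poly} one at a time, moving away from the root. If $\beta_a=0$, the direction of $w_a$ is free, and we choose it to attain the lower bound on the cross term. The resulting $T$ has $\tr(T'\Sigma T)=\lambda'W\lambda$. So the two minima agree, and both are attained.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{rat}}]
We use the standard active-set argument for quadratic programs, as in \cite{vavasis}; it does not require convexity. In Lemma~\ref{qp}, take $W$ symmetric and choose a minimizer $\lambda$ with as many active constraints as possible. Let $C_I$ be a basis of the active rows. For some $\mu$,
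\[
W\lambda=C_I'\mu,\qquad C_I\lambda=e_I(u).
\]
If this system were singular, some $\eta\ne0$ would satisfy $C_I\eta=0$ and $W\eta=C_I'\nu$. The objective would be constant on the line $\lambda+\R\eta$. That line leaves the orthant, so it would contain a minimizer with a further active constraint.

Hence the system is nonsingular. By Cramer's rule, the value $g(u)$ of \eqref{dual} equals, at each $u>0$, one of finitely many quadratic forms in $u$. Their coefficients come from a finite list of rational functions of $K$.

Since $D^*$ is unique, the left side of \eqref{dual} is differentiable at $u=\mathbf 1$, with $\partial g/\partial u_i=2d_i^*$. One of the quadratic forms agrees with $g$ along a sequence tending to $\mathbf 1$ in the $i$th coordinate direction. By continuity it agrees at $\mathbf 1$ as well. So $d_i^*$ is half of its $i$th partial derivative at $\mathbf 1$.
\end{proof}

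\section{Conclusion}

CMTFA can be solved by radicals for all models on a graph exactly when each block has at most three ports, and in that case no radicals are needed. A block with $b\ge4$ ports forces equations of degree at least $2^{b-4}(b-1)(b-2)$, and the two-factor graph attains this number. Thus a closed form like that of \cite{hwm} exists for every tree of three-port blocks, but not once a star with at least four leaves receives a second center.

\appendices
\section{Counting Critical Points}

\begin{lem}\label{count}
Let $L\subset\C^n$ be a subspace of dimension $c$ and codimension $m\ge1$. For $y\notin L$ and $w\in(\C^*)^n$, consider $\sum_iw_i/z_i$ on $(y+L)\cap(\C^*)^n$.

(a) It has at most $N(n,m)$ isolated critical points.

(b) If $L$ is uniform, it has exactly $N(n,m)$ critical points for some $y$ and $w$.
\end{lem}

\begin{proof}[\textbf{Proof of Lemma \ref{count}}]
A point $z$ is critical exactly when $(w_i/z_i^2)_i\in L^\perp$. Consider pairs $([z],[p])$ in
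\[
\PP(L+\C y)\times\PP(L^\perp)\cong\PP^c\times\PP^{m-1}.
\]
On the open set where $z\notin L$ and all $p_iz_i\ne0$, the critical points correspond bijectively to the solutions of
\[
p_iz_i^2/w_i=p_1z_1^2/w_1,\qquad i=2,\dots,n.
\]
These are $n-1$ equations of bidegree $(2,1)$. By the bihomogeneous B\'ezout theorem they have at most $2^c\binom{n-1}{c}=N(n,m)$ isolated solutions. This proves (a).

For (b), a general $y$ makes $L+\C y$ uniform. Then a nonzero $z\in L+\C y$ has at most $c$ zero entries, and a nonzero $p\in L^\perp$ has at most $m-1$. As $c+m-1<n$, the products $p_iz_i^2$ never all vanish. They define a morphism to $\PP^{n-1}$ that pulls $\mathcal O(1)$ back to the ample bundle $\mathcal O(2,1)$. This morphism is therefore finite of degree $N(n,m)$. A general $[w]$ has that many distinct preimages, and none has $z\in L$.
\end{proof}

\section{An Explicit Example}

The correlation matrix
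\[
\Sigma=\begin{bmatrix}
1&-0.2&0.2&0.4\\
-0.2&1&0.1&-0.3\\
0.2&0.1&1&0.05\\
0.4&-0.3&0.05&1
\end{bmatrix}
\]
equals $\diag(\psi)+A\Phi A'$, where $\psi=(0.4,0.6,0.85,0.65)$ and
\[
A'=\begin{bmatrix}1&0&\frac12&\frac12\\[2pt]0&1&\frac12&-\frac12\end{bmatrix},\qquad
\Phi^{-1}=\begin{bmatrix}2&1\\1&3\end{bmatrix}.
\]
Let $t\in(6,7)$ be the positive root of
\[
p(t)=t^6-29t^4-90t^3-97t^2-50t-23,
\]
and put
\[
\delta=\Big(\frac{-1}{t+2},\ \frac{-1}{t+3},\ \frac1{2(t-1)},\ \frac1{2(t+1)}\Big).
\]
We claim that $d^*=\psi-\delta$, which is a positive vector.

Direct substitution gives $A'\diag(\delta)^{-1}A=-\Phi^{-1}$. So $\diag(\delta)+A\Phi A'$ annihilates $\diag(\delta)^{-1}A$. It also has at least two positive eigenvalues, and is therefore positive semidefinite. Let
\[
Q=\begin{bmatrix}\delta_1^2&\delta_3^2-\delta_4^2\\ \delta_3^2-\delta_4^2&\delta_2^2\end{bmatrix}.
\]
Then $Q\succ0$, because $0<\delta_3^2-\delta_4^2<\frac1{100}<\delta_1\delta_2$. The equation $p(t)=0$ is equivalent to $\delta_1^2+\delta_2^2=2(\delta_3^2+\delta_4^2)$, which gives $a_i'Qa_i=\delta_i^2$ for all $i$. Thus $T=\diag(\delta)^{-1}AQ^{1/2}$ satisfies \eqref{kkt}, proving the claim.

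The factorizations of $p$ into irreducibles modulo $5$, $13$ and $19$ are, respectively,
\begin{gather*}
(t^2+3)(t^2+t+2)(t^2-t+2),\\
(t-3)(t-6)(t-8)(t^3+4t^2+t+10),\\
(t-8)(t^5+8t^4+16t^3+17t+10).
\end{gather*}
The first and third show that $p$ is irreducible over $\Q$ with a doubly transitive Galois group. The second gives a $3$-cycle and the first an odd permutation, so the group is $S_6$. Hence $d_1^*=\frac25+\frac1{t+2}$ has degree $N_4=6$ and is not expressible by radicals.

\begin{thebibliography}{99}

\bibitem{bentler} P. M. Bentler and J. A. Woodward, ``Inequalities among lower bounds to reliability: With applications to test construction and factor analysis,'' \emph{Psychometrika}, vol. 45, 1980.

\bibitem{tenberge} J. M. F. ten Berge, T. A. B. Snijders, and F. E. Zegers, ``Computational aspects of the greatest lower bound to the reliability and constrained minimum trace factor analysis,'' \emph{Psychometrika}, vol. 46, 1981.

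\bibitem{della} G. Della Riccia and A. Shapiro, ``Minimum rank and minimum trace of covariance matrices,'' \emph{Psychometrika}, vol. 47, 1982.

\bibitem{delorme} C. Delorme and S. Poljak, ``Combinatorial properties and the complexity of a max-cut approximation,'' \emph{European J. Combin.}, vol. 14, 1993.

\bibitem{saunderson} J. Saunderson, V. Chandrasekaran, P. A. Parrilo, and A. S. Willsky, ``Diagonal and low-rank matrix decompositions, correlation matrices, and ellipsoid fitting,'' \emph{SIAM J. Matrix Anal. Appl.}, vol. 33, 2012.

\bibitem{bajaj} C. Bajaj, ``The algebraic degree of geometric optimization problems,'' \emph{Discrete Comput. Geom.}, vol. 3, 1988.

\bibitem{nrs} J. Nie, K. Ranestad, and B. Sturmfels, ``The algebraic degree of semidefinite programming,'' \emph{Math. Program.}, vol. 122, 2010.

\bibitem{bothmer} H.-C. Graf von Bothmer and K. Ranestad, ``A general formula for the algebraic degree in semidefinite programming,'' \emph{Bull. London Math. Soc.}, vol. 41, 2009.

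\bibitem{kalra} K. Kalra and V. V. Kocharovsky, ``Quantum-advantage resource of a two-mode Gaussian state: Analytical theory of convex optimization and a Galois no-go for the closed-form solution,'' arXiv:2607.00266, 2026.

\bibitem{uhler} B. Sturmfels and C. Uhler, ``Multivariate Gaussians, semidefinite matrix completion, and convex algebraic geometry,'' \emph{Ann. Inst. Statist. Math.}, vol. 62, 2010.

\bibitem{drton} M. Drton, B. Sturmfels, and S. Sullivant, ``Algebraic factor analysis: Tetrads, pentads and beyond,'' \emph{Probab. Theory Related Fields}, vol. 138, 2007.

\bibitem{hwm} M. M. Hasan, S. Wei, and A. Moharrer, ``Latent factor analysis of Gaussian distributions under graphical constraints,'' arXiv:1801.03481, 2018.

\bibitem{hwm2} M. M. Hasan, S. Wei, and A. Moharrer, ``Latent factor analysis of Gaussian distributions under graphical constraints,'' in \emph{Proc. IEEE ISIT}, 2020, pp. 2580--2585; arXiv:2001.02712.

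\bibitem{tutte} W. T. Tutte, ``Connectivity in matroids,'' \emph{Canad. J. Math.}, vol. 18, 1966.

\bibitem{lss} L. Lov\'asz, M. Saks, and A. Schrijver, ``Orthogonal representations and connectivity of graphs,'' \emph{Linear Algebra Appl.}, vol. 114/115, 1989; correction, vol. 313, 2000.

\bibitem{harris} J. Harris, ``Galois groups of enumerative problems,'' \emph{Duke Math. J.}, vol. 46, 1979.

\bibitem{serre} J.-P. Serre, \emph{Topics in Galois Theory}. Jones and Bartlett, 1992.

\bibitem{km} M. Kapovich and J. J. Millson, ``The symplectic geometry of polygons in Euclidean space,'' \emph{J. Differential Geom.}, vol. 44, 1996.

\bibitem{vavasis} S. A. Vavasis, ``Quadratic programming is in NP,'' \emph{Inform. Process. Lett.}, vol. 36, 1990.

\end{thebibliography}

\end{document}
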